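# A Short Proof of Escape from Slot Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of softmax classifiers, trained on the log loss of its averaged prediction, sends almost no gradient to a confidently wrong member when another member is confidently right. Lin, Frazier, Cordero Encinar and Oates (2026) quantified this effect, and proved that placing any positive weight on the members' individual losses removes it. We give a shorter, self-contained proof of their result, with the same hypotheses and constants. One elementary inequality replaces their closed-form calculation of the responsibilities, their separate estimates for right and wrong members, and their further calculation for the regularised loss. The inequality also applies outside the one-parameter family of ensembles that they analysed.

## 1 Introduction

Suppose that $m$ classifiers, called *particles*, are fitted to labelled examples $(x_1,y_1),\dots,(x_n,y_n)$, and that particle $j$ gives probability $w_{ij}$ to the correct label of example $i$. Training the particles as an equally weighted mixture means minimising the average over $i$ of

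$$
\ell_{0,i}=-\log\left(\frac1m\sum_{k=1}^m w_{ik}\right). \tag{1}
$$

**Motivation: Responsibility Starvation.** Lin et al. (2026) traced the poor performance of gradient methods on (1) to *slot partitions*, in which each particle commits to one label, its slot, at each input. Their main result is their Proposition 2. It says that the gradient of (1) becomes exponentially small as a slot partition is approached, while a regularised loss, the *bridge*, pushes a particle out of a wrong slot in finite time.

The only proof that we know of is the original one, in their Appendix A.2. It first computes each particle's share of the likelihood in closed form (their Lemma 1). It then estimates the gradient for a particle with the right slot, estimates it again for a particle with a wrong slot, and returns to the closed forms to find the limiting gradient of the bridge. An auxiliary result (their Proposition 5) supplies the escape time.

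**Our Contributions.** We show that the closed forms are unnecessary, and that the three gradient calculations can be replaced by one.

- **One inequality for both gradient claims.** The $\ell_1$ norm of the gradient of (1) with respect to the scores of particle $j$ is $2w_{ij}(1-w_{ij})/\sum_k w_{ik}$. The numerator is symmetric in the probabilities of being right and being wrong, so right and wrong particles can be treated together. If each particle gives probability $q$ to its slot, and $N\ge1$ slots are correct, then
$$
\frac{w_{ij}(1-w_{ij})}{\sum_k w_{ik}}\le\frac{1-q}{Nq}.
$$
This yields the original bound with its exact constant, and also gives the limit for the bridge.
- **A wider scope.** The inequality needs only a lower bound on the slot probabilities. It therefore covers particles whose scores are otherwise arbitrary (Proposition 2 below).

**Related Work.** The result being proved, and the terminology, are due to Lin et al. (2026). We also keep their derivation of the escape time by differentiating the margin, dropping only an assumption on the other particles and a responsibility estimate that it does not use. The regularised loss is the augmented objective of Jeffares et al. (2023), and responsibility-weighted gradients appear in Jacobs et al. (1991).

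The estimate that we use for the numerator is a known fact about softmax saturation. Its closest appearance is in Ramsauer et al. (2021, Lemmas A24 and A25), who bound the softmax Jacobian through the products $p(1-p)$, and hence through the mass outside the most probable label. Lee et al. (2015, Section 6.1) connected difficulties in training probability-averaged ensembles with the softmax derivative near $0$ and $1$. Related vanishing gradients in reinforcement learning are studied by Mei et al. (2020) and Razin et al. (2024). Our contribution is to observe that both gradient claims of Lin et al. reduce to this one estimate. No result from these papers is assumed below.

## 2 Methods

This section recalls the model (Section 2.1) and the loss (Section 2.2).

### 2.1 Set-Up and Notation

Let $\mathcal C$ be a set of $K\ge2$ labels. For example $i$, particle $j$ has a score vector $\mathbf s_{ij}=(s_j(c\mid x_i))_{c\in\mathcal C}$, which is treated as a free variable in $\mathbb R^K$. Its prediction $\mathbf p_{ij}$ has entries

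$$
p_j(c\mid x_i)=\frac{\exp s_j(c\mid x_i)}{\sum_{c'\in\mathcal C}\exp s_j(c'\mid x_i)},
$$

and $w_{ij}=p_j(y_i\mid x_i)$. We write $\mathbf e_c$ for the standard basis vector indexed by $c$.

### 2.2 The Bridge

**Definition 1 (Bridge).** The *bridge loss* of example $i$, with weight $\beta\in[0,1]$, is

$$
\ell_{\beta,i}=(1-\beta)\,\ell_{0,i}-\frac{\beta}{m}\sum_{k=1}^m\log w_{ik}. \tag{2}
$$

The choice $\beta=0$ returns (1) and is called *pure mixture*.

## 3 Theoretical Assessment

Section 3.1 states the result of Lin et al. (2026), and Section 3.2 records the extension that our proof provides.

### 3.1 Approaching a Slot Partition

**Definition 2 (Slot-Margin Family).** Give each particle $j$ a label $c_j(x)\in\mathcal C$, its *slot*, at each input $x$. The associated *slot-margin family*, indexed by $M$, has scores

$$
s_j(c\mid x)=M\,\mathbf 1\{c=c_j(x)\}. \tag{3}
$$

Let $m_i=|\{k:c_k(x_i)=y_i\}|$ count the correct slots for example $i$, and put $m_{\min}=\min_i m_i$. The next result is proved in Appendix A.1.

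**Proposition 1 (Escaping from Slot Partitions; Lin et al., 2026).** *Assume that $m_{\min}\ge1$.*

1. (Vanishing gradient for pure mixture) *On the family (3),*
$$
\max_{i,j}\|\nabla_{\mathbf s_{ij}}\ell_{0,i}\|_1\le\frac{2(K-1)}{m_{\min}e^M}\longrightarrow0\qquad(M\to\infty).
$$

2. (Non-vanishing gradient for the bridge) *If $\beta>0$ and $c_j(x_i)\ne y_i$, then on the family (3),*
$$
\|\nabla_{\mathbf s_{ij}}\ell_{\beta,i}\|_1\longrightarrow\frac{2\beta}{m}\qquad(M\to\infty).
$$

3. (Escape in finite time) *Let $\beta>0$, $c_j(x_i)\ne y_i$ and $\varepsilon\in(0,\frac12)$. Run the flow $\dot{\mathbf s}_{ij}=-\nabla_{\mathbf s_{ij}}\ell_{\beta,i}$ from any scores at which the margin*
$$
\Delta=s_j(c_j(x_i)\mid x_i)-s_j(y_i\mid x_i)
$$
*equals $M_0>0$. Then $\dot\Delta\le-2\beta(1-\varepsilon)/m$ whenever*
$$
p_j(c_j(x_i)\mid x_i)\ge1-\varepsilon\quad\text{and}\quad p_j(y_i\mid x_i)\le\varepsilon, \tag{4}
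$$
*and the first exit time from the region (4) satisfies*
$$
T_{\mathrm{esc}}\le\frac{mM_0}{2\beta(1-\varepsilon)}.
$$

Parts 2 and 3 together form the second part of the original statement. In part 3, the other particles may be held fixed or may follow their own gradient flows. Either way the vector field is smooth and bounded, so the flow exists for all time.

### 3.2 Beyond the Slot-Margin Family

In (3), all particles are equally confident and each gives the same score to every label outside its slot. Neither restriction is needed for the gradient bound, as Appendix A.2 shows.

**Proposition 2 (Unequal Margins).** *Fix a particle $j$ and an example $i$ with $m_i\ge1$. Suppose that, for $k=j$ and for every $k$ with $c_k(x_i)=y_i$,*

$$
s_k(c_k(x_i)\mid x_i)-s_k(c\mid x_i)\ge M\qquad\text{for all }c\ne c_k(x_i).
$$

*Then, for every $\beta\in[0,1]$,*

$$
\|\nabla_{\mathbf s_{ij}}\ell_{\beta,i}\|_1\le(1-\beta)\frac{2(K-1)}{m_ie^M}+\frac{2\beta}{m}.
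$$

**Remark 1 (Trained Particles).** Lin et al. (2026, Figure 6) compare curves of this form with the gradients of trained particles, which need not belong to the family (3). Proposition 2 shows that the curves are upper bounds for such particles too, when a slot margin is measured against the highest-scoring other label.

## 4 Discussion

The original proof was already elementary. What we have removed is the lemma on responsibilities, the separate treatment of right and wrong particles, and the separate limiting calculation for the bridge. The constant in the bound can now be read off directly: $(K-1)e^{-M}$ is the odds against a particle predicting its own slot, and $m_{\min}$ counts the particles that keep the mixture likelihood away from zero.

As in the original, the statements concern the scores of individual examples. They do not establish convergence when examples are coupled through shared parameters.

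## References

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation*, 3(1), 79–87.

Jeffares, A., Liu, T., Crabbé, J. and van der Schaar, M. (2023). Joint training of deep ensembles fails due to learner collusion. *NeurIPS*. arXiv:2301.11323.

Lee, S., Purushwalkam, S., Cogswell, M., Crandall, D. and Batra, D. (2015). Why M heads are better than one: Training a diverse ensemble of deep networks. arXiv:1511.06314.

Lin, Y., Frazier, D. T., Cordero Encinar, P. and Oates, C. J. (2026). Improving the optimisation landscape for particle mixtures. arXiv:2611.26931.

Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C. and Schuurmans, D. (2020). Escaping the gravitational pull of softmax. *NeurIPS*.

Ramsauer, H., Schäfl, B., Lehner, J., et al. (2021). Hopfield networks is all you need. *ICLR*. arXiv:2008.02217.

Razin, N., Zhou, H., Saremi, O., Thilak, V., Bradley, A., Nakkiran, P., Susskind, J. and Littwin, E. (2024). Vanishing gradients in reinforcement finetuning of language models. *ICLR*. arXiv:2310.20703.

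## Appendix A: Proofs

### A.1 Proof of Proposition 1

Fix $i$ and $j$, and write $w=w_{ij}$, $W=\sum_k w_{ik}$ and $\nabla=\nabla_{\mathbf s_{ij}}$. The softmax satisfies $\nabla\log w=\mathbf e_{y_i}-\mathbf p_{ij}$, so the chain rule applied to (2) gives

$$
-\nabla\ell_{\beta,i}=\rho\,(\mathbf e_{y_i}-\mathbf p_{ij}),\qquad \rho=(1-\beta)\frac wW+\frac\beta m\ge\frac\beta m. \tag{5}
$$

Since $\|\mathbf e_{y_i}-\mathbf p_{ij}\|_1=2(1-w)$,

$$
\|\nabla\ell_{\beta,i}\|_1=2(1-\beta)\,\frac{w(1-w)}{W}+\frac{2\beta}{m}(1-w). \tag{6}
$$

*Parts 1 and 2.* On the family (3), each particle gives its slot the same probability $q$, where $(1-q)/q=(K-1)e^{-M}$. Now $w$ and $1-w$ are the probabilities of two complementary sets of labels. One of these sets misses the slot of particle $j$, so $w(1-w)\le1-q$. Also, each particle with a correct slot contributes $q$ to $W$. Hence

$$
\frac{w(1-w)}{W}\le\frac{1-q}{m_i\,q}=\frac{K-1}{m_ie^M}. \tag{7}
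$$

Taking $\beta=0$ in (6) and using $m_i\ge m_{\min}$ proves part 1. For any $\beta$, (7) sends the first term of (6) to zero. A wrong slot forces $w\le1-q\to0$, so the second term tends to $2\beta/m$, which proves part 2.

*Part 3.* Put $a=p_j(c_j(x_i)\mid x_i)$. In the region (4) we have $\Delta=\log(a/w)>0$ and, by (5),

$$
-\dot\Delta=\rho\,(a+1-w)\ge\frac{2\beta(1-\varepsilon)}{m}.
$$

If (4) holds throughout $[0,t]$, it follows that $0<\Delta(t)\le M_0-2\beta(1-\varepsilon)t/m$. This gives the bound on $T_{\mathrm{esc}}$. $\square$

### A.2 Proof of Proposition 2

Each particle named in the hypothesis gives its slot probability at least $q=1/(1+(K-1)e^{-M})$. As before, this implies $w(1-w)\le1-q$ and $W\ge m_iq$, so (7) holds. Substitute (7) into (6), which is valid for all scores, and bound $1-w$ by $1$ in the second term. $\square$
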